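# THE NUMBER OF ITERATES NEEDED FOR INTERIOR-POINT SENSITIVITY ANALYSIS IN DEGENERATE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point sensitivity bound of Yıldırım and Todd is computed from one iterate, and under degeneracy it is guaranteed to reach only a small fraction of the allowable range. We ask how many iterates, bases, or arbitrary affine corrections must be stored so that, for every right-hand side direction, one of them reaches a fraction $\rho\le 1/4$ of that range. For primal-dual strictly feasible linear programs with $n$ variables, the worst-case number is $\exp(\Theta(\rho n))$ for the symmetric part of the optimal partition interval, and $\exp(\Theta(\rho^2 n))$ for the range given by their symmetrized linear program. Both estimates hold up to a factor $O(n\log n)$. Random iterates attain the first rate, and randomly weighted least squares corrections attain the second.

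**Key words.** sensitivity analysis, degeneracy, interior-point methods, piecewise affine policies, lower bounds

**AMS subject classifications.** 90C31, 90C51, 90C05

## 1. Introduction

Sensitivity analysis tries to answer questions about a perturbed linear program (LP) from information kept when the original problem was solved. The simplex method keeps a basis, and an interior-point method keeps an iterate. Either one yields a candidate solution that is an affine function of the right-hand side and can be used only while it stays feasible.

Yıldırım and Todd [11] determined the perturbations that one Newton step from a near-optimal iterate can absorb. In [12] they compared this *interior-point bound* with a symmetrized form of the optimal partition bounds. For right-hand side perturbations, the two agree asymptotically if the primal optimal solution is unique. Otherwise their guaranteed ratio tends to $1/\sqrt k$ along the central path, where $k$ is the number of variables that can be positive at an optimum.

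A natural way to improve this guarantee is to keep several iterates and report the best bound. Indeed, for each direction some near-optimal iterate loses almost nothing (Proposition 5.1). One could also keep several optimal bases, as in multiparametric programming [5], or several least squares corrections of the kind used by Yıldırım and Wright [13]. Our goal is to determine how many such objects are needed.

Exact parametric analysis can require exponentially many bases [7], but this does not settle the cost of approximating the range of a single optimal partition. For one linear correction, a loss of order $\sqrt n$ goes back to Sobczyk's work on projections [10]; see also [6]. Bertsimas and Goyal [1] found an essentially square-root loss for affine policies in robust optimization. The closest result on many pieces that we know is due to El Housni and Goyal [2]. In a robust model with uncertain constraints, they showed that polynomially many *constant* pieces may do little better than one. We allow arbitrary affine pieces and determine the order of the exponent in their number.

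For primal-dual strictly feasible LPs with $n$ variables, with $n$ large and $n^3\le K\le\exp(n)$, the best fraction that $K$ affine corrections can guarantee turns out to be

$$\Theta\!\left(\frac{\ln K}{n}\right)\qquad\text{and}\qquad\Theta\!\left(\sqrt{\frac{\ln K}{n}}\right).$$

The first expression refers to the symmetric part of the optimal partition interval, and the second to the symmetrized bounds of [12]. Here the corrections are chosen before the direction is known and are used one at a time. Thus no such family of size $\exp(n^{o(1)})$ improves the exponent $1/2$ in [12, Theorem 5.2].

Section 2 contains the definitions. Section 3 proves the first lower bound with a transportation problem. Section 4 proves the second with a construction based on expander codes. Section 5 gives the matching upper bounds, and Section 6 concludes.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ and consider

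$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$
$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{D}$$

All LPs in this paper satisfy the standing hypotheses of [12].

ASSUMPTION 2.1. *The rank of $A$ is $m$, and (P) and (D) are strictly feasible.*

We write $e$ for the vector of ones and $e_j$ for a unit vector. The diagonal matrices of $x,s,w,h$ are $X,S,W,H$. Products, quotients, powers and maxima of vectors are componentwise. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean, Frobenius and nuclear norms.

### 2.1. Ranges of Perturbations

The primal optimal set $\Omega_P$ is bounded by Assumption 2.1. Let $B$ consist of the $k$ columns of $A$ whose variables are positive somewhere in $\Omega_P$, and let $x^*\in\Omega_P$ have $x_B^*>0$. Define

$$\mathcal P=\{\Delta:\ b\pm\Delta=Bz^\pm\text{ for some }z^+,z^-\ge0\},\qquad \mathcal Z=\{Bu:\ |u|\le x_B^*\}.$$

If $\lambda^-\le0\le\lambda^+$ are the optimal partition bounds for a direction $\Delta b\neq0$, then the largest $t$ with $t\Delta b\in\mathcal P$ is $\min(|\lambda^-|,\lambda^+)$. The largest $t$ with $t\Delta b\in\mathcal Z$ is the *symmetrized bound*, the optimal value of (SA1) in [12].

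Both sets are symmetric polytopes, and $\mathcal Z\subseteq\mathcal P$. For boundedness, note that $(z^++z^-)/2$, extended by zeros, lies in $\Omega_P$.

### 2.2. Interior-Point Bounds and Affine Rules

An *iterate* is a strictly feasible triple $(x,y,s)$. It lies in the wide neighborhood $\mathcal N_{-\infty}(\gamma)$ if $x_is_i\ge\gamma x^Ts/n$ for all $i$. Given a perturbation $\Delta$, put

$$h=S^{-1}A^T(AXS^{-1}A^T)^{-1}\Delta.\tag{2.1}$$

Equivalently, $h$ is the unique vector such that

$$AXh=\Delta,\qquad Sh\in\operatorname{range}(A^T).\tag{2.2}$$

For the right-hand side $b+t\Delta$, the Newton step of [11] replaces $x$ by $x(e+th)$ and $s$ by $s(e-th)$. This does not increase the duality gap. The new pair is feasible exactly when $|t|\le1/\|h\|_\infty$, and this number is the *interior-point bound*.

A *rule* is any affine map $R:\mathbb R^m\to\mathbb R^n$ with $AR(\Delta)=b+\Delta$ for all $\Delta$. It *covers* $\Delta$ if $R(\Delta)\ge0$. A family of rules covers a set if each point of the set is covered by some member.

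An iterate defines the rule $\Delta\mapsto x(e+h)$, which covers $\Delta$ whenever the interior-point bound is at least 1. Bases and weighted least squares corrections also define rules, and every piece of a piecewise affine feasible solution extends to one. Our lower bounds apply to all of these. They do not even require $R(\Delta)$ to be near-optimal.

We treat perturbations of $b$. The reformulation in [12, Section 3] converts our statements about iterates into statements about perturbations of $c$, with (P) and (D) exchanged.

## 3. Optimal Partition Bounds

Fix $0<\rho\le1$ and an integer $\ell\ge1$, and let $d=\lceil4/\rho\rceil$. Consider $\ell$ regions, each with $d$ warehouses of demand 1. Every warehouse has its own supplier of capacity 1, and every region has a shared backup supplier of capacity 1. With unit shipping costs, the problem is

$$\min\sum_{i,j}(p_{ij}+q_{ij})\quad\text{subject to}\quad p_{ij}\le1,\quad\sum_jq_{ij}\le1,\quad p_{ij}+q_{ij}\ge1,\quad p,q\ge0.$$

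With slack and surplus variables it has $(4d+1)\ell\le21\ell/\rho$ variables. Its feasible region is bounded, and $p_{ij}=1-1/(4d)$, $q_{ij}=1/(2d)$ is strictly feasible. Hence Assumption 2.1 holds.

A feasible point is optimal exactly when no demand is exceeded. The point $p_{ij}=1-1/(2d)$, $q_{ij}=1/(2d)$ shows that $B$ contains all columns except the surplus columns. Thus $B$ has full row rank, and the dual optimal solution is unique.

Choose $J=(j_1,\dots,j_\ell)\in\{1,\dots,d\}^\ell$ and $\sigma\in\{-1,1\}^\ell$ uniformly and independently. Let $\Delta(J,\sigma)$ add $\rho\sigma_i$ to the demand of warehouse $j_i$ in region $i$. One demand per region can be changed to 0 or 2 and still be met exactly, so $\Delta(J,\sigma)\in\rho\mathcal P$.

Fix a rule $R$, and let $\alpha$ be the probability that it covers $\Delta(J,\sigma)$. Let $\sigma'$ be an independent copy of $\sigma$. Conditioning on $J$ and using Jensen's inequality gives

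$$\alpha^2\le\Pr\big(R\text{ covers both }\Delta(J,\sigma)\text{ and }\Delta(J,\sigma')\big).\tag{3.1}$$

Let $I=\{i:\sigma_i\ne\sigma_i'\}$. Now condition on $\sigma$, $\sigma'$ and $(j_i)_{i\notin I}$. These determine the midpoint $\bar\Delta$ of the two perturbations, and hence the backup shipments $\bar q$ in $R(\bar\Delta)$.

Suppose that both perturbations are covered. Then $R(\bar\Delta)\ge0$, so $\bar q\geq0$ and $\sum_j\bar q_{ij}\le1$. For $i\in I$, one of the two perturbations raises a demand to $1+\rho$, which forces $q_{ij_i}\ge\rho$. Since $R$ is affine, $\bar q_{ij_i}\ge\rho/2$. At most $2/\rho\le d/2$ values of $j_i$ satisfy this inequality.

The conditional probability of the event in (3.1) is therefore at most $2^{-|I|}$. It follows that

$$\alpha^2\le\mathbb E\,2^{-|I|}=(3/4)^\ell,\qquad\text{so}\qquad\alpha\le\exp(-\ell/7).$$

A family that covers $\rho\mathcal P$ covers $\Delta(J,\sigma)$ with probability 1. A union bound gives our first theorem.

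THEOREM 3.1. *Let $0<\rho\le1$ and $\ell=\lfloor\rho n/21\rfloor\ge1$. There is a transportation problem with at most $n$ variables, satisfying Assumption 2.1 and having a unique dual optimal solution, for which covering $\rho\mathcal P$ requires at least $\exp(\ell/7)$ rules.* □

## 4. Symmetrized Bounds

The preceding example exploits the fact that no single optimal solution leaves room for all directions. In $\mathcal Z$, every perturbation can be absorbed within one box around $x^*$, so the obstruction has to come from the linear part of the rule.

The classical argument [6, 10], which uses a Hadamard matrix and a trace, finds one bad direction for each linear map. We need a constant *fraction* of the directions to be bad, and we obtain this by adding sparse equations. We then combine many copies, taking into account that a rule may couple them.

### 4.1. A Single Block

Let $d\ge256$ be a power of 4, and let $\delta=2^{-30}$. The next lemma uses the unique-neighbor property familiar from expander codes [9].

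LEMMA 4.1. *There is a subspace $E_0\subseteq\mathbb R^d$ of codimension at most $d/4$ with the following property. If $F\subseteq\{1,\dots,d\}$ has $|F|\le\delta d$ and*

$$\eta_j=\sup\{|v_j|:\ v\in E_0,\ |v_i|\le1\text{ for all }i\notin F\},$$

*then $\sum_{j=1}^d\eta_j\le2d$.*

*Proof.* In each of 12 independent rounds, place the indices independently and uniformly into $d/128$ new cells. If a set of $f$ indices occupies fewer than $10f$ cells in all, then at least $2f$ of its $12f$ placements land in a cell that it already occupies. Each placement does so with conditional probability at most $128f/d$. For $1\le f\le\delta d$, the probability that such a set exists is at most

$$(3d/f)^f\,2^{12f}\,(128f/d)^{2f}=(3\cdot2^{26}f/d)^f\le(3/16)^f.$$

These bounds sum to less than 1, so we can fix an outcome with no such set.

Split each cell into as few parts of size at most 96 as possible, and call the parts *checks*. There are at most $12d/128+12d/96\le d/4$ checks. Each index lies in exactly 12 of them, and each set of $f\le\delta d$ indices meets at least $10f$. Let $E_0$ consist of the vectors whose entries sum to zero on every check.

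If $u$ checks meet such a set exactly once, then $12f\ge u+2(10f-u)$, so $u\ge8f$. Consequently we can remove the elements of $F$ one at a time so that each $j$, when removed, has a set $\mathcal U_j$ of 8 checks containing no other remaining element. The sets $\mathcal U_j$ are disjoint, since $j$ is the last element of $F$ to be removed from each check in $\mathcal U_j$.

The equations of these checks give

$$8\eta_j\le\sum_{\chi\in\mathcal U_j}\Big(95+\sum_{i\in(\chi\cap F)\setminus\{j\}}\eta_i\Big),\qquad j\in F.\tag{4.1}$$

Every $i$ on the right is removed before $j$, so all $\eta_j$ are finite by induction. Now sum (4.1) over $j\in F$. Each $i\in F$ occurs on the right at most $12-8=4$ times. Hence $\sum_{j\in F}\eta_j\le190|F|\le d$. Finally, $\eta_j\le1$ for $j\notin F$. □

Let $\Gamma$ be the Sylvester–Hadamard matrix of order $d$. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $\Gamma^2=dI$. Its eigenspace for $\sqrt d$ therefore has dimension $d/2$. Thus

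$$E=\{v\in E_0:\Gamma v=\sqrt d\,v\}$$

has dimension $r\ge d/4$. Let the rows of $C\in\mathbb R^{r\times d}$ form a basis of $E$, and define

$$\psi_j=C\Gamma e_j=\sqrt d\,Ce_j,\qquad j=1,\dots,d.$$

Each system $Cu=\psi_j$ has the solution $\Gamma e_j$, whose entries are $\pm1$. A solution that depends linearly on the right-hand side is often much larger.

LEMMA 4.2. *If $CL=I$, then $\|L\psi_j\|_\infty>\sqrt d/10$ for more than $\delta d$ indices $j$.*

*Proof.* The rows of $Q=LC$ lie in $E_0$, and $\operatorname{tr}Q=\operatorname{tr}(CL)=r$. Since $L\psi_j=\sqrt d\,Qe_j$, the indices in question form the set $F=\{j:\|Qe_j\|_\infty>1/10\}$. Every row of $10Q$ is bounded by 1 in absolute value outside $F$. If $|F|\le\delta d$, Lemma 4.1 gives

$$d/4\le\operatorname{tr}Q\le\tfrac1{10}\sum_j\eta_j\le d/5,$$

a contradiction. □

### 4.2. Many Blocks

Fix $0<\rho\le1$, and let $d$ be the least power of 4 with $\rho\sqrt d\ge20$. Then $d<1600/\rho^2$. Consider the LP

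$$\min\sum_{i=1}^\ell e^Tz^i\quad\text{subject to}\quad Cp^i=Ce,\quad p^i+q^i+z^i=2e,\quad p^i,q^i,z^i\ge0\quad(1\le i\le\ell).$$

It has $3d\ell$ variables and a bounded feasible region. The point $p^i=e$, $q^i=z^i=e/2$ is strictly feasible, so Assumption 2.1 holds. The columns of $p$ and $q$ form $B$, which has full row rank. We take $x^*$ to be the analytic center of $\Omega_P$, namely $p^i=q^i=e$, $z^i=0$.

Choose $j_i\in\{1,\dots,d\}$ and $t_i\in[-1,1]$ uniformly and independently. Let $\Delta$ add $\rho t_i\psi_{j_i}$ to the right-hand side of $Cp^i=Ce$. Adding $\rho t_i\Gamma e_{j_i}$ to $p^i$ and subtracting it from $q^i$ shows that $\Delta\in\rho\mathcal Z$.

Fix a rule. The $p$-part of its value at $\Delta$ has the form

$$p=\bar p+\rho\sum_{i=1}^\ell t_ig_i,\qquad g_i=L_i\psi_{j_i},$$

with fixed $\bar p\in\mathbb R^{d\ell}$ and fixed matrices $L_i\in\mathbb R^{d\ell\times r}$. Because the rule satisfies the equality constraints, block $i$ of $L_i$ is a right inverse of $C$, and every other block of $L_i$ is annihilated by $C$. If $\Delta$ is covered, then $0\le p\le2e$.

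We now reveal $j_1,j_2,\dots$ in order and perform Gaussian elimination on the columns $g_i$. We maintain a set $\mathcal I$ of selected columns and a set $\mathcal J$ of equally many rows. Let $G=[g_i]_{i\in\mathcal I}$, and let $G_{\mathcal J}$ be its square submatrix on the rows in $\mathcal J$, which will be nonsingular. Initially both sets are empty and $\det G_{\mathcal J}=1$.

At stage $i$, form

$$\tilde L_i=L_i-G\,G_{\mathcal J}^{-1}(L_i)_{\mathcal J}.$$

This matrix depends only on $j_1,\dots,j_{i-1}$. Block $i$ of each earlier column is annihilated by $C$, so block $i$ of $\tilde L_i$ is *still a right inverse of $C$*. By Lemma 4.2, with conditional probability at least $\delta$, some entry of $\tilde L_i\psi_{j_i}$ in block $i$ exceeds $\sqrt d/10$ in absolute value.

In that case, add $i$ to $\mathcal I$ and the first such row to $\mathcal J$. The chosen entry is a Schur complement, so $\det G_{\mathcal J}$ is multiplied by it. Otherwise leave both sets unchanged. After the last stage,

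$$|\det G_{\mathcal J}|\ge(\sqrt d/10)^{|\mathcal I|},\qquad\mathbb E\,2^{-|\mathcal I|}\le(1-\delta/2)^\ell.\tag{4.2}$$

Condition on all $j_i$ and on $(t_i)_{i\notin\mathcal I}$. The map $t_{\mathcal I}\mapsto p_{\mathcal J}$ is affine with linear part $\rho G_{\mathcal J}$. Comparing volumes, the conditional probability that $0\le p_{\mathcal J}\le2e$ is at most

$$\frac1{\rho^{|\mathcal I|}|\det G_{\mathcal J}|}\le\Big(\frac{10}{\rho\sqrt d}\Big)^{|\mathcal I|}\le2^{-|\mathcal I|}.$$

By (4.2), the rule covers $\Delta$ with probability at most $\exp(-\delta\ell/2)$. A union bound now yields our main lower bound.

THEOREM 4.3. *Let $0<\rho\le1$ and $\ell=\lfloor\rho^2n/4800\rfloor\ge1$. There is an LP with at most $n$ variables, satisfying Assumption 2.1 and having a unique dual optimal solution, with the following property. If $x^*$ is the analytic center of $\Omega_P$, then covering $\rho\mathcal Z$ requires at least $\exp(2^{-31}\ell)$ rules.* □

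In particular, for any smaller collection of iterates of this LP, there is one direction in which all their interior-point bounds are less than $\rho$ times the symmetrized bound. No neighborhood condition is imposed on these iterates.

## 5. Matching Upper Bounds

### 5.1. Weights and Iterates

Fix $\nu>0$. For each $w>0$ there is a unique iterate with $xs=\nu w$ [8, Part III]. It depends smoothly on $w$ by the implicit function theorem. Let $h(w,\Delta)$ be the vector (2.1) at this iterate.

Call $w\in\mathbb R^n$ *admissible* if $w\ge e$ and $e^Tw\le6n$. The corresponding iterate lies in $\mathcal N_{-\infty}(1/6)$ and has duality gap at most $6n\nu$.

We first construct iterates that suit a given perturbation.

PROPOSITION 5.1. *Let $0<\theta<1$, $\Delta\in\theta\mathcal P$ and $v>0$. Let $(x^\pm,y^\pm,s^\pm)$ be the iterates for the right-hand sides $b\pm\Delta$ with $x^\pm s^\pm=\nu v$. Put*

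$$g=\frac{x^+-x^-}{x^++x^-},\qquad w=\frac v{e-g^2}.$$

*Then $h(w,\Delta)=g$ and*

$$w^Tg^2=\frac{\Delta^T(y^+-y^-)}{2\nu}\le\frac\theta{1-\theta}\,e^Tv.\tag{5.1}$$

*Proof.* Write $\Delta=\theta\bar\Delta$. The right-hand side $b$ is strictly feasible and $b\pm\bar\Delta$ are feasible. Hence $b\pm\Delta$ are strictly feasible, and the two iterates exist.

Their midpoint $(x,y,s)$ is an iterate for $b$, and $x^\pm=x(e\pm g)$. The equality $x^+s^+=x^-s^-$ gives $s^\pm=s(e\mp g)$. Thus $xs=\nu w$, and $g$ satisfies (2.2). Moreover,

$$\nu w^Tg^2=\tfrac14(x^+-x^-)^T(s^--s^+)=\tfrac12\Delta^T(y^+-y^-).$$

A dual optimal solution $y^*$ remains optimal for every right-hand side in $b+\mathcal P$, by complementary slackness. Therefore

$$(b\pm\bar\Delta)^T(y^\pm-y^*)\le0,\qquad(b\pm\theta\bar\Delta)^T(y^*-y^\pm)\le\nu e^Tv.$$

Adding these gives $\pm(1-\theta)\bar\Delta^T(y^\pm-y^*)\le\nu e^Tv$. Summing over the two signs proves (5.1). □

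With $v=e$, we obtain an iterate in $\mathcal N_{-\infty}(1-\theta)$ whose interior-point bound for $\Delta$ exceeds 1. We will show that such iterates occupy a large enough volume.

Call a smooth map $w\mapsto h(w)$ *regular* if the Jacobian of $w\mapsto w\,h(w)^2$ has the form $W^{1/2}MW^{-1/2}$ with $\|M\|_*\le\|h(w)\|^2$.

LEMMA 5.2. *For each $\Delta$, the map $h(\cdot,\Delta)$ is regular. If $w$ is admissible and $\Delta\in\mathcal P$, then $\|h(w,\Delta)\|_\infty\le6n$.*

*Proof.* Let $\Pi$ be the projection onto $S^{-1}\operatorname{range}(A^T)$ along $X^{-1}\ker A$. It is orthogonal for the norm $\|f\|_w=\|W^{1/2}f\|$. Hence, with $U=2\Pi-I$, the matrix $\tilde U=W^{1/2}UW^{-1/2}$ is orthogonal.

Let dots denote derivatives in a direction $\dot w=W\xi$. Differentiating $xs=\nu w$ and the feasibility equations gives $\dot s/s=\Pi\xi$ and $\dot x/x=(I-\Pi)\xi$. Differentiating (2.2) then gives

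$$\Pi\dot h=-\Pi H(I-\Pi)\xi,\qquad(I-\Pi)\dot h=-(I-\Pi)H\Pi\xi.$$

Thus $2\dot h=(UHU-H)\xi$, and the derivative of $wh^2$ is

$$W(H^2\xi+2H\dot h)=WHUHU\xi.$$

So $M=(H\tilde U)^2$, and $\|M\|_*\le\|H\tilde U\|_F^2=\|h\|^2$.

For the second claim, take $z^\pm$ from the definition of $\mathcal P$, extended by zeros. Put $\bar z=(z^++z^-)/2\in\Omega_P$ and $f=(z^+-z^-)/(2x)$. Then $h=\Pi f$. Since $w\ge e$,

$$\|h\|_\infty\le\|h\|_w\le\|f\|_w\le w^T|f|\le s^T\bar z/\nu\le s^Tx/\nu\le6n.\qquad\square$$

### 5.2. Random Weights

Let $0<a\le1$ and $\Lambda>0$. Let $\pi$ be the density of a random vector $\omega$ for which the variables $\omega_j-a$ are independent exponentials of rate $\Lambda$. We use the weights $w=\max(\omega,e)$.

LEMMA 5.3. *Let $h$ be regular, and define $\Psi(\omega)=\omega-w\,h(w)^2$. Let $V\subseteq\{v:v\ge ae\}$ be closed, with $\int_V\pi\ge1/2$. Suppose that every $v\in V$ equals $\Psi(\omega)$ for some $\omega$ such that $w$ is admissible and $w^Th(w)^2\le\beta$. Then*

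$$\Pr\big(w\text{ is admissible and }\|h(w)\|_\infty<1\big)\ge\tfrac12\exp(-(\Lambda+1)\beta).$$

*Proof.* Let $\mathcal G$ be the closed set of all $\omega$ such that $\Psi(\omega)\in V$, $w$ is admissible and $w^Th^2\le\beta$. On $\mathcal G$ we have $\omega\ge\Psi(\omega)\ge ae$ and $wh^2=\omega-\Psi(\omega)<w$. Hence $\|h\|_\infty<1$ there. We also have $\|h\|^2\le\beta$ and $\pi(\Psi(\omega))\le\exp(\Lambda\beta)\pi(\omega)$.

The map $\Psi$ is locally Lipschitz. Away from the hyperplanes $\omega_j=1$, its Jacobian is similar to $I-MD$, where $D$ is diagonal with entries 0 or 1. Thus, almost everywhere on $\mathcal G$,

$$|\det\Psi'|\le\exp(\|MD\|_*)\le\exp(\beta).$$

Since $\Psi(\mathcal G)=V$, the area formula [3] gives

$$\frac12\le\int_V\pi\le\int_{\mathcal G}\pi(\Psi(\omega))\,|\det\Psi'(\omega)|\,d\omega\le\exp((\Lambda+1)\beta)\int_{\mathcal G}\pi.\qquad\square$$

A standard net argument turns such an estimate into one family that works for all directions.

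LEMMA 5.4. *Let $\mathcal C\subseteq\mathbb R^m$ be compact, convex and symmetric, and let $0<\rho\le1/4$. Let $h(w,\Delta)$ be linear in $\Delta$, with $\|h(w,\Delta)\|_\infty\le6n$ for admissible $w$ and $\Delta\in\mathcal C$. Suppose that one random vector $w$ satisfies*

$$\Pr\big(w\text{ is admissible and }\|h(w,\Delta)\|_\infty<1\big)\ge\alpha>0\quad\text{for each }\Delta\in2\rho\mathcal C.$$

*Then there is a set of at most $\lceil m\ln(7n)/\alpha\rceil$ admissible vectors such that every $\Delta\in\rho\mathcal C$ has $\|h(w,\Delta)\|_\infty<1$ for one of them.*

*Proof.* Let $\varepsilon=1/(3n)$. By volume comparison, $\mathcal C$ is covered by at most $(1+2/\varepsilon)^m\le(7n)^m$ sets $q+\varepsilon\mathcal C$ with $q\in\mathcal C$. Draw the stated number of independent copies of $w$ and discard those that are not admissible. By a union bound, with positive probability every center $q$ has a remaining $w$ with $\|h(w,2\rho q)\|_\infty<1$. For $\Delta\in\rho(q+\varepsilon\mathcal C)$, this $w$ satisfies $\|h(w,\Delta)\|_\infty<1/2+6n\rho\varepsilon\le1$. □

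### 5.3. Optimal Partition Bounds

Let $\theta=2\rho\le1/2$ and $\Delta\in\theta\mathcal P$. Take $a=\Lambda=1$ and $V=\{v\ge e:e^Tv\le3n\}$. By Markov's inequality, $V$ has probability at least $1/2$.

For $v\in V$, Proposition 5.1 provides $w\ge v$ with $\Psi(w)=v$ and $w^Th^2\le6\theta n$. Since $e^Tw=e^Tv+w^Th^2\le6n$, this $w$ is admissible. Lemmas 5.2 and 5.3 show that Lemma 5.4 applies with $\alpha=\frac12\exp(-12\theta n)$. This proves the following result.

THEOREM 5.5. *Let Assumption 2.1 hold, and let $0<\rho\le1/4$ and $\nu>0$. There is a set of at most*

$$\lceil2m\ln(7n)\exp(24\rho n)\rceil$$

*iterates in $\mathcal N_{-\infty}(1/6)$, each with duality gap at most $6n\nu$, such that in every direction the largest of their interior-point bounds is at least $\rho\min(|\lambda^-|,\lambda^+)$.* □

The distribution of the products $x_js_j$ used here does not depend on the LP.

### 5.4. Symmetrized Bounds

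Assume $k\ge1$, since otherwise $\mathcal Z=\{0\}$. Let $\hat B=B\operatorname{diag}(x_B^*)$. For $w\in\mathbb R^k$ with $w>0$, and $\Delta\in\operatorname{range}(B)$, define

$$\hat h(w,\Delta)=\arg\min\{\|f\|_w:\hat Bf=\Delta\}.$$

The weighted least squares correction $x_B=x_B^*(e+\hat h)$, with all other variables zero, extends to a rule on $\mathbb R^m$. It is optimal for the perturbed LP whenever $\|\hat h\|_\infty\le1$. We apply Section 5.2 with $k$ in place of $n$.

To check regularity, let $\Pi$ now be the $w$-orthogonal projection with kernel $\ker\hat B$. Define $U$ and $\tilde U$ as before, and let $H=\operatorname{diag}(\hat h)$. The vector $\hat h$ is characterized by $\hat B\hat h=\Delta$ and $W\hat h\in\operatorname{range}(\hat B^T)$. Its derivative in the direction $W\xi$ is therefore $-(I-\Pi)H\xi$, and that of $w\hat h^2$ is $WHUH\xi$. Thus $M=H\tilde UH$, and $\|M\|_*\le\|\hat h\|^2$. Also, $\|\hat h\|_\infty\le\|\hat h\|_w\le\sqrt{6k}$ for admissible $w$ and $\Delta\in\mathcal Z$.

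Let $\theta=2\rho\le1/2$ and $\Delta=\hat Bf$ with $\|f\|_\infty\le\theta$. Take $a$, $\Lambda$ and $V$ as in Section 5.3. For $v\in V$, let $g$ minimize $-\sum_jv_j\ln(1-g_j^2)$ subject to $\hat Bg=\Delta$, and put $w=v/(e-g^2)$. The optimality conditions say that $g=\hat h(w,\Delta)$, so $\Psi(w)=v$. Furthermore,

$$e^Tw-e^Tv=\|g\|_w^2\le\|f\|_w^2\le\theta^2e^Tw.$$

Hence $e^Tw\le4k$, and we may take $\beta=4\theta^2k$. Lemmas 5.3 and 5.4 give the counterpart of Theorem 4.3.

THEOREM 5.6. *Let Assumption 2.1 hold, and let $k\ge1$ and $0<\rho\le1/4$. Then $\rho\mathcal Z$ is covered by at most*

$$\lceil2m\ln(7k)\exp(32\rho^2k)\rceil$$

*weighted least squares corrections of $x^*$.* □

Actual iterates come within a logarithmic factor of this exponent. Let $x^*$ be the analytic center of $\Omega_P$, and let $(x^0,y^0,s^0)$ be the iterate with $x^0s^0=\nu e$. Since $x^0\to x^*$ as $\nu\to0$ [8], we have $x^*\le2x^0$ for small $\nu$.

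Let $\theta=2\rho\le1/10$ and $\Delta\in\theta\mathcal Z$. Then $\Delta=A(x^0f)$ for some $f$ with $\|f\|_\infty\le2\theta$. Take

$$a=\tfrac12,\qquad\Lambda=4\ln(1/\theta),\qquad V=\Big\{v\ge e/2:\ \sum_j(v_j-1)_+\le2\theta^2n\Big\}.$$

Since $\mathbb E(\omega_j-1)_+=\theta^2/\Lambda\le\theta^2$, the set $V$ has probability at least $1/2$.

Fix $v\in V$. For $v'>0$, write $g(v')$ for the vector $g$ obtained by applying Proposition 5.1 to $v'$. By Brouwer's theorem, the box $v\le v'\le\max(v,e)$ contains a solution of

$$v'=\max\big(v,\ e-g(v')^2\big).$$

Let $g$, $w$ and $(x^\pm,y^\pm,s^\pm)$ correspond to this $v'$, and put $\omega=v+wg^2$. If $v_j'=v_j$, then $\omega_j=w_j\ge1$. Otherwise $w_j=1>\omega_j$. Therefore $w=\max(\omega,e)$ and $\Psi(\omega)=v$.

It remains to bound $\kappa=w^Tg^2$. The fixed point equation gives $\|v'-e\|_1\le2\theta^2n+\kappa$. The vectors $z^\pm=x^0(e\pm5f)$ are nonnegative and satisfy $Az^\pm=b\pm5\Delta$. Using the arithmetic-geometric mean inequality, and then $(\sqrt t-1)^2\le\min\{(t-1)^2,|t-1|\}$, we obtain

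$$\begin{aligned}\pm4\Delta^T(y^\pm-y^0)&=(z^\pm-x^\pm)^T(s^0-s^\pm)\\&\le\big\|\sqrt{z^\pm s^0}-\sqrt{x^\pm s^\pm}\big\|^2\\&=\nu\big\|\sqrt{e\pm5f}-\sqrt{v'}\big\|^2\le\nu(204\theta^2n+2\kappa).\end{aligned}$$

Adding over the two signs and using the equality in (5.1) gives $8\kappa\le408\theta^2n+4\kappa$. Thus $\kappa\le102\theta^2n$. Also $e^Tw=e^Tv'+\kappa\le(1+104\theta^2)n$, so $w$ is admissible.

We apply Lemmas 5.2–5.4 with $\beta=408\rho^2n$, noting that $\Lambda+1\le4\ln(1/\rho)$.

THEOREM 5.7. *Let Assumption 2.1 hold, let $0<\rho\le1/20$, and let $x^*$ be the analytic center of $\Omega_P$. For all sufficiently small $\nu>0$, there is a set of at most*

$$\big\lceil2m\ln(7n)\exp\big(1632\,\rho^2n\ln(1/\rho)\big)\big\rceil$$

*iterates in $\mathcal N_{-\infty}(1/6)$, each with duality gap at most $6n\nu$, such that in every direction the largest of their interior-point bounds is at least $\rho$ times the symmetrized bound.* □

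Finally, let $K_{\mathcal P}(n,\rho)$ and $K_{\mathcal Z}(n,\rho)$ be the worst-case numbers of rules needed to cover $\rho\mathcal P$ and $\rho\mathcal Z$. The worst case is over LPs with at most $n$ variables that satisfy Assumption 2.1, and over the choice of $x^*$. Theorems 3.1, 4.3, 5.5 and 5.6 combine as follows.

COROLLARY 5.8. *There is an absolute constant $c_0>0$ such that, for all $n\ge1$ and $0<\rho\le1/4$,*

$$\exp(c_0\rho n-1)\le K_{\mathcal P}(n,\rho)\le3n\ln(7n)\exp(24\rho n),$$
$$\exp(c_0\rho^2n-1)\le K_{\mathcal Z}(n,\rho)\le3n\ln(7n)\exp(32\rho^2n).\qquad\square$$

## 6. Conclusion

We have determined how far the guarantee of [12] can be improved by storing more affine corrections. In the worst case, polynomially many of them reach only a fraction $O(\sqrt{\ln n/n})$ of the symmetrized bound, and a constant fraction requires exponentially many. This holds however the corrections are designed, even when the dual optimal solution is unique.

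The results also support the interior-point approach. For the symmetric part of the optimal partition interval, the Newton step of [11] from random iterates is as good in the worst case as any family of affine rules, up to the constant in the exponent and a polynomial factor. For the symmetrized bound at the analytic center, our estimate for iterates has an extra factor $\ln(1/\rho)$ in the exponent, and we do not know whether it is necessary. We have not tried to optimize the constants.

The lower bounds concern rules that are fixed in advance and used one at a time. They do not apply to repeated Newton steps, to choosing a different rule in each block, or to combining several certified perturbations as in the 100% rule [4]. The corresponding trade-off for such combinations is left open.
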